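# The uniform phase transition for fast recovery of square low rank matrices from Gaussian measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many Gaussian measurements an iterative algorithm needs in order to stably recover every $n\times n$ matrix of rank $r=o(n)$. With $p\sim\alpha nr$ measurements, the threshold is an explicit constant $\alpha_*\approx14.03$. Above it, a thresholding iteration halves its error bound after every $O(1)$ applications of the sensing operator and its adjoint, down to the noise level. Below it, every algorithm that accesses the operator only through such applications needs $\Omega(p)$ of them to obtain any nontrivial accuracy. This lower bound is unconditional, allows unlimited computation between applications, and holds at any fixed positive noise level. The same constant is the exact threshold for recovery of all rank $r$ matrices by nuclear norm minimization. The proofs rest on an exact formula for the limiting lower restricted isometry constant of the Gaussian operator.

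*Keywords:* low rank matrix recovery, hard thresholding, phase transitions, restricted isometry constants, query complexity.

## 1. Introduction

Low rank matrix recovery asks for a matrix $X\in\mathbb R^{n\times n}$ of rank at most $r$, given

$$y=\mathscr A(X)+e\in\mathbb R^p. \tag{1.1}$$

Here $\mathscr A$ is linear and $e$ is noise. Problem sizes are described by $\delta=p/n^2$ and $\rho=r(2n-r)/p$. Fast algorithms use $\mathscr A$ only through the products $\mathscr A(Z)$ and $\mathscr A^*(z)$, with a few products per iteration.

Blanchard, Tanner and Wei [8] introduced one such family, conjugate gradient iterative hard thresholding (CGIHT). For a projected variant they proved a *uniform* guarantee: if the restricted isometry constants (RICs) of $\mathscr A$ are small, then

$$\|X_l-X\|_F\le\mu^l\|X_0-X\|_F+C\|e\|_2\quad\text{for all $X$ of rank at most $r$ and all $e$,} \tag{1.2}$$

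with $\mu<1$. Their experiments draw $X$ independently of $\mathscr A$ and show much better behaviour than this theory predicts. CGIHT succeeds beyond $\rho=0.8$ at the smallest $\delta$ tested, whereas the corresponding transition for nuclear norm minimization falls to $1/3$ as $\delta\to0$.

Could a better analysis, or a better iteration, turn this advantage over convex relaxation into a uniform guarantee? We show that it cannot for Gaussian sensing as $\delta\to0$. Stable uniform recovery with $o(p)$ products is possible for $\rho<2/\alpha_*\approx0.1426$ and impossible for larger $\rho$. Nuclear norm minimization has exactly the same uniform threshold.

## 2. Main Contributions

Throughout, $n\to\infty$, $1\le r=o(n)$, $M=nr$, and $p/M\to\alpha\in(0,\infty)$. The operator $\mathscr A$ has independent $\mathscr N(0,1/p)$ entries, and $G=\sqrt p\,\mathscr A$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $|\cdot|_*$ for the nuclear norm. The abbreviation w.h.p. means with probability tending to one.

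### 2.1 *The lower restricted isometry constant*

**DEFINITION 2.1** The lower RIC $L_r$ is given by $1-L_r=\min\{|\mathscr A(X)|^2:\operatorname{rank}X\le r,\ |X|=1\}$. For $\alpha>2$, set

$$\theta(\alpha)=\max_{\ell>0}\ \frac1\ell\int_0^\ell\Big(\frac{s+\sqrt{s^2+4\alpha}}2-\sqrt{s^2+4}\Big)\,ds. \tag{2.1}$$

The integrand increases near zero and is asymptotic to $(\alpha-2)/s$, so the maximum is attained and positive. The function $\theta$ is continuous and strictly increasing, with range $(0,\infty)$. Define $\alpha_*$ by $\theta(\alpha_*)=2$.

**THEOREM 2.2** (Exact lower RIC.) If $\alpha>2$, then $1-L_r\to\theta(\alpha)^2/\alpha$ in probability.

The value $2$ has a simple meaning. The largest inner product of a standard Gaussian matrix with a unit matrix of rank $r$ is about $2\sqrt M$. When $\theta(\alpha)<2$, some $X$ has a smaller inner product than this with its own normalized backprojection $G^*GX/|GX|$. We will show that this allows $X$ to be hidden.

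### 2.2 *Fast uniform recovery*

**DEFINITION 2.3** A *$k$-product algorithm* receives $y$, evaluates at most $k$ products $\mathscr A(Z)$ or $\mathscr A^*(z)$, and returns a matrix $\hat X$. It has no other access to $\mathscr A$. Its queries and output may be arbitrary randomized measurable functions of what it has seen.

Note that $p$ products reveal the entire operator.

**THEOREM 2.4** (Lower bound for all algorithms.) Let $\alpha<\alpha_*$ and $\eta>0$. There are $c>0$ and a random pair $(X,e)$, jointly distributed with $\mathscr A$, with the following properties.

1. $X$ has rank $r$, equal nonzero singular values, and $|X|=1$. Moreover $|e|\le\eta$ w.h.p.
2. Given $y=\mathscr A(X)+e$, every $cp$-product algorithm has $|\hat X-X|\ge1-\eta$ w.h.p.

The estimate $\hat X=0$ already has error one. In particular, for $\alpha<\alpha_*$ no method with a bounded number of products per iteration satisfies (1.2), for fixed $\mu$ and $C$ and a bounded initial error, with nonvanishing probability. This includes every variant of CGIHT, under any rule for stepsizes, momentum or restarts.

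The bound is attained by Alg. 1. There $H_r$ denotes best rank $r$ approximation, and $H_{r,\lambda}$ applies $H_r$ and then replaces each singular value $\sigma$ by $(\sigma-\lambda)_+$.

> **Algorithm 1** Restarted averaged thresholding
>
> **Initialization:** Choose $\gamma,\kappa>0$, an integer $N$, and a radius $\omega_0$. Set $X_0=0$.
>
> **Iteration:** For $l=0,1,\dots$, set $\omega_l=2^{-l}\omega_0$, $\lambda=\kappa\omega_l/\sqrt r$ and $P_0=0$.
>
> 1. For $j=1,\dots,N$:
>    - $S_j=H_{r,\lambda}(X_l+\gamma P_{j-1})$ (threshold)
>    - $P_j=P_{j-1}+\mathscr A^*(y-\mathscr A(S_j))$ (accumulate the residual)
> 2. $X_{l+1}=H_r\big(N^{-1}\sum_jS_j\big)$ (average and restart)

**THEOREM 2.5** (Recovery guarantee for Alg. 1.) Let $\alpha>\alpha_*$. There are $\gamma,\kappa,N$, depending only on $\alpha$, such that the following holds w.h.p. For every $X$ of rank at most $r$, every $e$, and every $\omega_0\ge|X|$,

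$$|X_l-X|\le2^{-l}\omega_0\qquad\text{whenever }N|e|\le2^{-l}\omega_0 .$$

**COROLLARY 2.6** (Exact strong threshold for the nuclear norm.) The probability that every $X$ of rank at most $r$ uniquely minimizes $|Z|_*$ subject to $\mathscr A(Z)=\mathscr A(X)$ tends to one if $\alpha>\alpha_*$, and to zero if $\alpha<\alpha_*$.

### 2.3 *Discussion and prior art*

Gaussian operators have small RICs when $p$ is a large multiple of $nr$ [11]. RIC conditions underlie the guarantees for CGIHT [8] and for Riemannian methods [25]; see [26] for recent rank-optimal guarantees. Sharp RIC conditions for particular estimators, such as [28], concern worst-case operators and do not locate the Gaussian threshold. For uniform nuclear norm recovery, the best earlier sufficient condition known to us is $\alpha>16$ [15, 19]. For a fixed matrix, Oymak, Recht and Soltanolkotabi [20] relate the number of measurements to the convergence rate. Romanov and Gavish [21] give evidence that message passing recovers a fixed matrix near $\rho=1$.

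Lower bounds for first order methods were obtained by Celentano, Montanari and Wu [12], for a bounded number of iterations and a signal independent of the operator. In Thm. 2.4 the dependence of $X$ on $\mathscr A$ is essential, and the number of products is linear in $p$. Negatively spiked Gaussian models appear in conditional hardness results for constrained PCA [6] and sparse regression [17].

Several of our tools are borrowed:

- The exponential form of Gordon's inequality [13] follows Stojnic [23].
- Transferring properties from a planted model follows [1], and following a planted state down to its minimum is an idea of [27].
- Lemma 4.4 is a discrete form of adaptive interpolation [7], and Lemma 4.5 uses Bolthausen's conditioning method [9].
- Counting critical points near a ground state follows [4, 24].
- Stopping a likelihood ratio at the first informative query follows [22].

## 3. Phase Transition Comparisons

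To evaluate $\alpha_*$, define $t>1$ and $R>0$ by

$$t-1/t=\ell,\qquad R(R+\ell)=\alpha. \tag{3.1}$$

The integrand in (2.1) equals $R-2/t$ at $s=\ell$, and the integral equals

$$\Big[\frac{\ell R}2+\frac\alpha2\log\Big(1+\frac\ell R\Big)\Big]-\big[1-t^{-2}+2\log t\big]. \tag{3.2}$$

At a maximizer, $\theta=R-2/t$. Setting $\theta=2$ gives

$$\alpha_*=\frac{2(1+t)^3}{t^2},\qquad 2\log t+t-\frac1t-\frac{(1+t)^3}{t^2}\log\frac{1+t}2=0 .$$

The left side of the second equation vanishes at $t=1$ and has derivative $(2-t)(1+t)^2t^{-3}\log\frac{1+t}2$. It therefore has a single root $t>1$. Numerically, $t\approx2.828$ and $\alpha_*\approx14.03$.

| Requirement, for $r=o(n)$ | $p/(nr)$ | $\rho$ |
|---|---|---|
| Degrees of freedom | 2 | 1 |
| Stable uniform recovery with unlimited products (Thm. 2.2 at rank $2r$) | 4 | 0.5 |
| Nuclear norm, one fixed matrix [2, 19] | 6 | 0.333 |
| **Stable uniform recovery with $o(p)$ products** | **14.03** | **0.1426** |
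| **Nuclear norm, all matrices** | **14.03** | **0.1426** |

Thus for $4<\alpha<\alpha_*$ the data determine every low rank matrix stably, but uniform recovery requires a constant fraction of the products needed to read all of $\mathscr A$.

## 4. Proof of main results

### 4.1 *Preliminaries*

Let $\mathcal K=\{UV^T/\sqrt r:U^TU=V^TV=I_r\}$, with its uniform probability measure. The letter $\Xi$ denotes an $n\times n$ standard Gaussian matrix. Bold type denotes the normalized dilation,

$$\mathbf W=n^{-1/2}\begin{pmatrix}0&W\\W^T&0\end{pmatrix}.$$

From now on $\delta$ is a small tolerance. Besides Gaussian concentration, we use the following standard facts.

**(S1)** For fixed $j$, w.h.p. $|GH|\le C\sqrt M|H|$ for all $H$ of rank at most $jr$ [11].

**(S2)** $\mathbb E\|\Xi\|\le2\sqrt n$. For $u\ge2$ we have $\mathbb P(\|\Xi\|\ge u\sqrt n)\le\exp(-nI(u)+o(n))$, where $I(u)=\int_2^u\sqrt{s^2-4}\,ds$ [14].

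**(S3)** The spectral distribution of $\boldsymbol\Xi$ tends to the semicircle law $\mu_{sc}$ on $[-2,2]$. If $\Pi_l$ are its orthonormal polynomials and $|\zeta|<1$, then

$$(1-\zeta\lambda+\zeta^2)^{-1}=\sum_l\zeta^l\Pi_l(\lambda),\qquad\int\log(1-\zeta\lambda+\zeta^2)\,d\mu_{sc}=\zeta^2/2 .$$

If $\Xi,\Xi'$ have entrywise correlation $\gamma$, the normalized trace of either diagonal block of $\Pi_k(\boldsymbol\Xi)\Pi_l(\boldsymbol\Xi')$ tends to $\gamma^l1_{k=l}$, by asymptotic freeness [3].

**(S4)** An $n\times r$ matrix with independent $\mathscr N(0,1/n)$ entries is w.h.p. within $o(1)$ of its polar factor in operator norm. That factor is Haar distributed and independent of the Gram matrix.

**(S5)** Suppose a standard Gaussian map $G$ is probed adaptively with orthonormal right queries $Q_i$ and orthonormal left queries $z_i$. Gaussian conditioning gives

$$G=\sum_ig_i^\perp\otimes Q_i+\sum_iz_i\otimes\Xi_i^\perp+G_{\rm rest}.$$

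Each $g_i$ and $\Xi_i$ is standard Gaussian and independent of everything preceding it. The symbol $\perp$ removes the component along the earlier queries on the opposite side. The removed components are auxiliary variables. Given the answers, $G_{\rm rest}$ is standard Gaussian between the orthogonal complements of the two query spans.

For $\alpha>2$, fix a maximizer $\ell$ in (2.1), take $t,R$ from (3.1), and put

$$x=1-t^{-2},\qquad v=\frac\ell{R+\ell},\qquad\beta_0=\frac v{x^2},\qquad h(u)=-u-\log(1-u).$$

**LEMMA 4.1** We have $R^2=\alpha(1-v)$ and $\alpha h(v)=2h(x)$. Moreover $\beta_0<1$, and

$$2(1-x)<x(1-v),\qquad\alpha h(\beta_0u^2)\le2h(u)\quad(0\le u<1). \tag{4.1}$$

*Proof.* The first identity follows from (3.1), as does $\alpha v^2/(1-v)=\ell^2=x^2/(1-x)$. Equating (3.2) with $\ell(R-2/t)$ gives the second.

Thus $\Phi(u)=\alpha h(\beta_0u^2)-2h(u)$ vanishes at $0$ and $x$. Its derivative has the sign of the cubic $k(u)=\alpha\beta_0^2u^2(1-u)+\beta_0u^2-1$, and $k(x)=0$. Rolle's theorem gives another root in $(0,x)$. By Descartes' rule these are the only positive roots, and both are simple. Hence $k$ has signs $-,+,-$, and

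$$0>x(1-x)k'(x)=2(1-x)-x(1-v).$$

It follows that $v<3-2/x\le x^2$, so $\beta_0<1$. The sign pattern gives $\Phi\le0$ on $[0,1)$. □

**LEMMA 4.2** The vector of ordered singular values of $\Xi$ is stochastically dominated by $n$ independent copies of $\|\Xi\|$.

*Proof.* On the ordered cone, the density is proportional to $\prod_{i<j}(\sigma_i^2-\sigma_j^2)\exp(-\sum\sigma_i^2/2)$, which is log-supermodular. Given $\sigma_1,\dots,\sigma_{j-1}$, the remaining values have the corresponding density in dimension $n-j+1$, multiplied by a decreasing function. By the FKG inequality [16], $\sigma_j$ is conditionally dominated by the norm of that smaller Gaussian matrix, and hence by $\|\Xi\|$. □

### 4.2 *Proof of Theorem 2.2*

Lemma 4.3 gives the lower bound. For the upper bound we plant a direction of reduced variance in $G$, show that this changes the law of $G$ very little, and construct a matrix with small image near the planted direction.

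**LEMMA 4.3** Let $\alpha>2$, $b\ge0$, and $\mathcal H_b=\{H:|H|=1,\ \sum_{i>r}\sigma_i(H)\le b\sqrt r\}$. Then w.h.p.

$$\min_{\mathcal H_b}|GH|\ge(\theta-2b-o(1))\sqrt M .$$

*Proof.* Let $g\in\mathbb R^p$ be standard Gaussian. By Gordon's comparison theorem [13], the sum of $\min|GH|$ and an independent $\mathscr N(0,1)$ variable stochastically dominates $|g|-\max\langle\Xi,H\rangle$. With $\lambda=\ell\sqrt M$,

$$\mathbb E\exp(-\lambda\min|GH|)\le\exp(-\lambda^2/2)\;\mathbb E\exp(-\lambda|g|)\;\mathbb E\exp(\lambda\max\langle\Xi,H\rangle). \tag{4.2}$$

By Laplace's method, $-M^{-1}\log\mathbb E\exp(-\lambda|g|)$ tends to the first bracket in (3.2).

Von Neumann's trace inequality gives $\max\langle\Xi,H\rangle\le(2+\delta)b\sqrt M+\sqrt S$, where

$$S=\sum_{i\le r}\sigma_i(\Xi)^2+\sum_{i>r}\big(\sigma_i(\Xi)-(2+\delta)\sqrt n\big)_+^2 .$$

Put $u=t+1/t$ and $a=\ell/u<1$. Use $\lambda\sqrt S\le aS/2+\ell uM/2$, and bound $\mathbb E\exp(aS/2)$ by a product using Lemma 4.2. By concentration, the factors with $i>r$ multiply to $1+o(1)$. By (S2), each other factor is at most $\exp(n(au^2/2-I(u))+o(n))$, since $as^2/2-I(s)$ is maximal at $s=u$.

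Now $\ell u-I(u)-\ell^2/2$ equals the second bracket in (3.2). So (4.2) is at most $\exp(-\ell M(\theta-(2+\delta)b)+o(M))$. Apply Markov's inequality and let $\delta\to0$. □

In the *planted model*, $X_0$ is uniform on $\mathcal K$, and given $X_0$ the rows of $G$ are independent $\mathscr N(0,I-\beta_0X_0\otimes X_0)$.

**LEMMA 4.4** The planted marginal law of $G$ has relative entropy $o(M)$ with respect to the standard Gaussian law.

*Proof.* For $|Z|\le1$, let $L_Z$ be the density of $\mathscr N(0,I-\beta_0Z\otimes Z)$ relative to $\mathscr N(0,I)$. Observe $j$ planted rows $A_i$, together with $Y_s=sMX_0+\sqrt M B_s$, where $B$ is a matrix Brownian motion. Set

$$\mathcal Z_{j,s}=\int_{\mathcal K}\exp(\langle Y_s,X\rangle-sM/2)\prod_{i\le j}L_X(A_i)\,dX,\qquad f_j(s)=\frac{\mathbb E\log\mathcal Z_{j,s}}M .$$

We must show that $f_p(0)\to0$.

Let $m_s$ and $\mathrm{Cov}_s$ be the posterior mean and covariance of $X_0$, and let $q_j(s)=\mathbb E|m_s|^2$. Itô's formula gives, for an innovation Brownian motion $\tilde B$,

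$$d\log\mathcal Z=\sqrt M\langle m_s,d\tilde B\rangle+\tfrac M2|m_s|^2ds,\qquad dm_s=\sqrt M\,\mathrm{Cov}_s\,d\tilde B. \tag{4.3}$$

Hence $f_j'=q_j/2$ and $q_j'=M\,\mathbb E|\mathrm{Cov}_s|^2$.

*Step 1: no rows.* We claim that, locally uniformly in $s$,

$$f_0(s)\le\Psi(s)+o(1),\qquad\Psi(s)=\max_{0\le u<1}\{su^2/2-h(u)\}.$$

Here $\Psi(s)=0$ for $s\le1$, and $\Psi(s)=(s-1/s)/2-\log s$ for $s>1$. Since $f_0$ is increasing and Lipschitz, it suffices to treat a fixed $s=\tau^2>1$.

Let $Y=Y_s/\sqrt{sM}=\tau\sqrt MX_0+\Xi$. The Sudakov–Fernique inequality gives

$$\frac{\mathbb E\|Y\|}{\sqrt n}\le\max_{a_1,a_2\in[0,1]}\Big(\tau a_1a_2+\sqrt{1-a_1^2}+\sqrt{1-a_2^2}\Big)+2\sqrt{r/n}\le\tau+\frac1\tau+o(1).$$

With $F=\binom UV$ we have $\langle Y_s,X\rangle=\frac{\tau n}2\operatorname{tr}F^T\mathbf YF$. By (S4), replacing Haar frames by Gaussian frames close to their polar factors costs $\exp(o(M))$. For $u>\tau+1/\tau$, insert the factor $\exp(-\frac n2(\tau u-1)(|F|^2-2r))$ at the same cost, and integrate over all $F$. This gives, w.h.p.,

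$$\mathcal Z_{0,s}\le\exp\big((\tau u-1-\tau^2/2)M+o(M)\big)\det\big(\tau(u-\mathbf Y)\big)^{-r/2}.$$

The spectrum of $\mathbf Y$ also tends to $\mu_{sc}$. By (S3), the exponential rate tends to $\Psi(s)$ as $u\downarrow\tau+1/\tau$. The variance bound in Step 2 converts this into the claim about expectations.

*Step 2: overlap concentration.* Let $\Delta_j(s)=\mathbb E|\langle X,X'\rangle-q_j(s)|$, where $X,X'$ are independent posterior samples. We claim that, for fixed $S$,

$$\max_{j\le p}\int_0^S\Delta_j(s)\,ds\to0. \tag{4.4}$$

First, $\mathbb E(\langle X,X'\rangle-|m_s|^2)^2\le3\,\mathbb E|\mathrm{Cov}_s|$, and $\int\mathbb E|\mathrm{Cov}_s|^2ds\le1/M$. It remains to show that $|m_s|^2$ concentrates.

By symmetry we may fix $X_0$. A posterior sample satisfies $\mathbb E\sum_{i\le j}\langle A_i,X\rangle^2=(1-\beta_0)j$, so the Gaussian Poincaré inequality gives $\operatorname{Var}\log\mathcal Z_{j,s}\le CM$. By (4.3), the average of $|m|^2$ over $[s,s+\delta]$ has standard deviation at most $C/(\delta\sqrt M)$. Since $m$ is a martingale, this average differs from $|m_s|^2$ in $L^1$ by at most $2\sqrt{q_j(s+\delta)-q_j(s)}$. The integral of that bound is at most $2\sqrt{S\delta}$. Letting $n\to\infty$ and then $\delta\to0$ proves (4.4).

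*Step 3: one more row.* Under the standard Gaussian law,

$$L_Z\le(1-\beta_0)^{-1/2},\qquad\mathbb EL_ZL_{Z'}=(1-\beta_0^2\langle Z,Z'\rangle^2)^{-1/2},\qquad\mathbb EL_Z\log L_Z=\tfrac12H(|Z|^2),$$

where $H(q)=h(\beta_0q)$. The increment $M(f_{j+1}-f_j)$ is the expectation of $\bar L\log\bar L$, where $\bar L$ is the posterior average of $L_X$. The middle identity gives $\mathbb E(\bar L-L_{m_s})^2\le C\Delta_j(s)$. Since $u\log u$ is $\frac12$-Hölder on bounded intervals,

$$M(f_{j+1}(s)-f_j(s))\le\tfrac12H(q_j(s))+C\Delta_j(s)^{1/4}.$$

*Step 4: interpolation.* Start from $s_p\in[0,\delta]$. For $j=p-1,\dots,0$, put $\hat q_j=q_j(s_{j+1})$ and $s_j=s_{j+1}+H'(\hat q_j)/M$. Step 3 and the convexity of $f_j$ give

$$M\big(f_{j+1}(s_{j+1})-f_j(s_j)\big)\le\tfrac12\big(H(\hat q_j)-\hat q_jH'(\hat q_j)\big)+C\Delta_j(s_{j+1})^{1/4}.$$

Each $s_j$ is a bounded function of $s_p$ with derivative at least one. By (4.4), the errors therefore vanish on averaging over $s_p$. Sum over $j$, use Step 1, and apply Jensen's inequality to the convex, $\frac12$-Lipschitz function $\Psi$:

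$$f_p(0)\le\frac\delta2+\max_{0\le q\le1}\Big\{\Psi(\alpha H'(q))+\frac\alpha2\big(H(q)-qH'(q)\big)\Big\}+o(1).$$

By (4.1) and the convexity of $H$, we have $h(u)\ge\frac\alpha2\big(H(q)+H'(q)(u^2-q)\big)$. So the maximum is nonpositive, and we let $\delta\to0$. □

**LEMM4.5** In the planted model, for every $\delta>0$, w.h.p. $\min_{\mathcal K}|GX|\le(\theta+\delta)\sqrt M$.

*Proof.* Write $X_0=U_0V_0^T/\sqrt r$ with independent Haar frames, and put $F_0=\binom{U_0}{V_0}$. Fix an integer $J$ and independent Gaussian matrices $\Xi_0,\dots,\Xi_J$. For a unit vector $a\in\mathbb R^{J+1}$, define

$$\binom{U(a)}{V(a)}=\sqrt x\,\Big(1+t^{-2}-t^{-1}\sum_ia_i\boldsymbol\Xi_i\Big)^{-1}F_0,\qquad X(a)=\frac{U(a)V(a)^T}{\sqrt r}.$$

If $B$ is bounded and independent of $F_0$, then $\|F_0^TBF_0-n^{-1}(\operatorname{tr}B)I_r\|\to0$ in probability. This follows from concentration on the sphere and a net of size $\exp(Cr)$. Together with (S3), it shows that $U(a)^TU(a')$ and $V(a)^TV(a')$ tend to $x(1-\langle a,a'\rangle/t^2)^{-1}I_r$ in operator norm. Likewise,

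$$\langle X(a),X_0\rangle\to x,\qquad\frac{\langle\Xi_i,X(a)\rangle}{\sqrt M}\to\frac{2a_i}t,\qquad\langle X(a),X(a')\rangle\to\mathcal C(\langle a,a'\rangle), \tag{4.5}$$

where $\mathcal C(\gamma)=x^2/(1-\gamma/t^2)^2$. These quantities are w.h.p. Lipschitz in $a$ and $a'$, so the limits are uniform.

Explore the planted $G$ as in (S5). Begin with $Q_0=X_0$, whose answer is $\sqrt{1-\beta_0}\,g_0$. Let $\Xi_0$ be auxiliary and $a^{(1)}=(1,0,\dots,0)$. At step $j\ge1$:

1. Let $Q_j$ be the Gram–Schmidt direction of $X_j=X(a^{(j)})$, and query it.
2. Set $w_j=\sqrt{1-\beta_0}\langle X_j,X_0\rangle g_0+\sum_{i=1}^j\langle X_j,Q_i\rangle g_i$, and $\hat w_j=w_j/|w_j|$.
3. Let $z_j$ be the Gram–Schmidt direction of $w_j$, and query it, which generates $\Xi_j$.
4. Set $a_i^{(j+1)}=-\langle\hat w_j,z_i\rangle$ for $1\le i\le j$, with all other coordinates zero.

If a Gram–Schmidt step degenerates, choose any new orthonormal direction.

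The law of large numbers and (4.5) give $\langle w_i,w_j\rangle/p=\langle X_i,X_j\rangle-v+o_P(1)$. In particular, $|w_j|/\sqrt M\to R$. The correlations $\gamma_j=\langle a^{(j+1)},a^{(j)}\rangle$ equal $\langle\hat w_j,\hat w_{j-1}\rangle$ for $j\ge2$. Since $\mathcal C$ is convex with $\mathcal C(1)=1$,

$$1-\gamma_{j+1}=\frac{1-\mathcal C(\gamma_j)}{1-v}+o_P(1)\le\frac{2(1-x)}{x(1-v)}(1-\gamma_j)+o_P(1).$$

By (4.1), this is a contraction.

The components removed in (S5) have norm $O_P(1)$. Hence

$$GX_J=w_J+\sum_{1\le i<J}z_i\langle\Xi_i,X_J\rangle+O_P(1)=w_J-\frac2t\sqrt M\,\hat w_{J-1}+o_P(\sqrt M).$$

For large $J$, the norm is within $\delta\sqrt M/2$ of $(R-2/t)\sqrt M=\theta\sqrt M$. Finally, $X_J$ has rank at most $r$ and lies within $o_P(1)$ of $\mathcal K$. The bound (S1), which also holds for the planted $G$, completes the proof. □

*Proof of Theorem 2.2.* By Lemmas 4.4 and 4.5 and the data processing inequality, the event $\min_{\mathcal K}|GX|\le(\theta+\delta)\sqrt M$ has standard Gaussian probability at least $\exp(-o(M))$. The minimum is a 1-Lipschitz function of $G$. By concentration, it is at most $(\theta+2\delta)\sqrt M$ w.h.p. Lemma 4.3 with $b=0$ gives the matching lower bound over all unit matrices of rank at most $r$. □

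### 4.3 *Proof of Theorem 2.4*

Let $X_G$ be a measurable choice of minimizer of $|GX|$ over $\mathcal K$. We first compare $(G,X_G)$ with an explicit model. The tangent space to $\mathcal K$ at $X=UV^T/\sqrt r$ is

$$T=\{AV^T+UB^T+U\Omega V^T:\ U^TA=0,\ V^TB=0,\ \Omega^T=-\Omega\},$$

which has dimension $D=2M+o(M)$. Write $\vartheta=|GX|/\sqrt M$, $z=GX/|GX|$ and $W=G^*z$.

Under the law $\mathbb P_\vartheta$, the matrix $X$ is uniform on $\mathcal K$, and $G$ is Gaussian conditioned on the value of $\vartheta$ and on $P_TW=0$. Explicitly, $z$ is uniform, $W=\vartheta\sqrt MX+P_{(T+\mathbb RX)^\perp}\Xi$, and the rows of $G$ orthogonal to $z$ are independent standard Gaussians on $X^\perp$.

**LEMMA 4.6** Let $\alpha>2$. Suppose the events $E_n$ satisfy $\mathbb P_\vartheta(E_n)\le\exp(-cM)$ for all $\vartheta$ in a fixed neighbourhood of $\theta$. Then $(G,X_G)\notin E_n$ w.h.p.

*Proof.* Consider $\varphi(Y)=|GY|^2/(2M)$ on $\sqrt M\mathcal K$. Its gradient is $\vartheta P_TW$. At a critical point, $S=U^TWV$ is symmetric. Writing $G_T$ for the restriction of $G$ to $T$, the Hessian $\mathsf H$ has quadratic form

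$$\frac{|G_T(A,B,\Omega)|^2}M+\frac\vartheta{\sqrt n}\Big(2\langle W,AB^T\rangle-\langle S,A^TA+B^TB+\Omega^T\Omega\rangle\Big). \tag{4.6}$$

Call a critical point *regular* if $|\vartheta-\theta|\le\delta_n$, $\|G_T\|\le C\sqrt M$, and $|S-\vartheta\sqrt nI|\le\delta_n\sqrt M$.

For a suitable sequence $\delta_n\to0$, the minimizer is regular w.h.p. The first two conditions follow from Sec. 4.2 and (S1). For the third, consider $|G(UZV^T)|^2-p(1-L_r)|Z|^2$ as a quadratic form in $Z\in\mathbb R^{r\times r}$. It is nonnegative and has norm $O(M)$. Its value at $Z=I/\sqrt r$ is $o(M)$, by Sec. 4.2. Its gradient there is therefore $o(M)$, which is the required bound.

By Sard's theorem, critical points with $GX\ne0$ are almost surely nondegenerate. The Kac–Rice formula [5] shows that the expected number of regular critical points in $E_n$ is at most

$$\operatorname{vol}(\sqrt M\mathcal K)\int_{|\vartheta-\theta|\le\delta_n}\pi_n(\vartheta)\,(2\pi\vartheta^2)^{-D/2}\,\mathbb E_\vartheta\big[|\det\mathsf H|1_{\rm reg}1_{E_n}\big]\,d\vartheta, \tag{4.7}$$

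where $\pi_n$ is the density of $\chi_p/\sqrt M$. Stirling's formula gives

$$M^{-1}\log\pi_n(\vartheta)\to\tfrac12(\alpha-\theta^2)+\alpha\log(\theta/\sqrt\alpha).$$

The manifold is the quotient of two Stiefel manifolds by $O(r)$. Their volumes are products of sphere volumes, up to factors $2^{O(r^2)}$. This gives $M^{-1}\log\operatorname{vol}(\sqrt M\mathcal K)\to1+\log2\pi$.

To bound the determinant, let $\mathsf H_0$ be (4.6) with $S$ replaced by $\vartheta\sqrt nI$. At a regular point, $|\mathsf H-\mathsf H_0|=o(\sqrt M)$. For the Lipschitz function $\psi(\lambda)=\log(|\lambda|+\delta)$, it follows that

$$\log|\det\mathsf H|\le\operatorname{tr}\psi(\mathsf H_0)+o(M).$$

On $\{\|G_T\|\le C\sqrt M\}$, this trace is a $C_\delta r$-Lipschitz function of $G_T$ and $P_{U^\perp}WP_{V^\perp}$. These are independent Gaussian matrices under $\mathbb P_\vartheta$. Since $r^2=o(M)$, concentration of a Lipschitz extension and Cauchy–Schwarz give

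$$\mathbb E_\vartheta\big[|\det\mathsf H|1_{\rm reg}1_{E_n}\big]\le\exp\Big(2M\!\int\psi\,d\nu+o(M)\Big)\mathbb P_\vartheta(E_n)^{1/2}, \tag{4.8}$$

where $\nu$ is the limiting spectral law of $\mathsf H_0$.

The matrix $\mathsf H_0$ is a Wishart matrix plus an independent matrix whose limiting spectrum is that of $\theta(\lambda-\theta)$, $\lambda\sim\mu_{sc}$. By the Marchenko–Pastur theorem [18], the function $\mathsf g(u)=2\int(\lambda+u)^{-1}d\nu$ satisfies, for large $u$,

$$\mathsf g=2\int\frac{d\mu_{sc}(\lambda)}{\theta(\lambda-\theta)+u+\alpha/(1+\mathsf g)}.$$

The solution has the parametrization

$$\mathsf g=\frac2{\theta\tau},\qquad u(\tau)=\theta\Big(\theta+\tau+\frac1\tau-\frac\alpha{\theta+2/\tau}\Big).$$

We have $u(t)=0$. For $\tau\ge t$, (4.1) gives

$$\frac{u'(\tau)}\theta=1-\tau^{-2}-\frac{2\alpha}{(\theta\tau+2)^2}\ge x-\frac{2(1-x)}{1-v}>0 .$$

So $\mathsf g$ continues analytically along $[0,\infty)$, and $\nu$ is supported in $(0,\infty)$. Moreover,

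$$2\int\log(\lambda+u)\,d\nu=2\log(\theta\tau)+\tau^{-2}+\alpha\log(1+\mathsf g)-\frac{\alpha\mathsf g}{1+\mathsf g},$$

because both sides have derivative $\mathsf g$ in $u$ and agree at infinity.

Evaluate this at $\tau=t$, and add the rates of the other factors in (4.7). As $\delta\to0$, the total, apart from $\mathbb P_\vartheta(E_n)^{1/2}$, is

$$1+2\log t+t^{-2}+\frac{\alpha-\theta^2}2+\frac\alpha2\log(1-v)-\frac{2(R+\ell)}t=h(x)-\frac\alpha2h(v)=0 .$$

Hence (4.7) tends to zero. □

Now suppose $2<\alpha<\alpha_*$, so that $\theta<2$. Fix $\varepsilon\in(0,1/2]$ and put $\beta=1-\varepsilon^2$. With independent standard Gaussian maps $G_0$ and $G_1$, the hard instance is

$$G=\sqrt\beta\,G_0+\varepsilon G_1,\qquad X=X_{G_0},\qquad y=\sqrt{\beta/p}\;G_0X. \tag{4.9}$$

Then $G$ is standard Gaussian, and $e=-\varepsilon G_1X/\sqrt p$ satisfies $|e|\le2\varepsilon$ w.h.p.

We analyse (4.9) with $(G_0,X)$ drawn from $\mathbb P_\vartheta$, where $\vartheta$ lies in a compact neighbourhood of $\theta$ inside $(0,2)$. Condition on $z=y/|y|$, and give the algorithm $W=G^*z$ for free. With $m=\sqrt\beta\,\vartheta$ and $P=P_{T+\mathbb RX}$,

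$$W=m\sqrt MX+\varepsilon P\Xi_0+(I-P)\Xi_0. \tag{4.10}$$

The other $p'=p-1$ rows form a map $B$. Given $X$, they are independent $\mathscr N(0,I-\beta X\otimes X)$ and independent of $W$.

The next lemma says that $W$, even together with a weak additional Gaussian observation, does not locate $X$. Its constants depend on $\alpha$ and $\varepsilon$. It is important that $c_1$ does not depend on $q$.

**LEMMA 4.7** There is $c_1>0$ with the following property. For every sufficiently small $q>0$, there is an event $\mathcal T$ for $(X,W)$ with $\mathbb P(\mathcal T^c)\le\exp(-c(q)M)$ such that, for large $n$,

$$\mathbb E\Big[1_{\mathcal T}\exp(b\langle\Xi,X\rangle-b^2/2)\,1\{|P_{\mathcal Q}X|^2>q\}\Big]\le5^k\exp(-c_1qM).$$

Here $0\le b\le6\sqrt{qp}$ and $\Xi$ is independent of $(X,W)$. The subspace $\mathcal Q$ has dimension at most $k$, and may depend on $W$, $\Xi$ and independent randomness.

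*Proof.* Choose $\zeta$ with $2\operatorname{Re}\zeta=m$ and $|\zeta|^2=\beta$. It is nonreal because $\vartheta<2$. Therefore the quadratic

$$\mathsf p(\lambda)=\varepsilon^{-2}|1-\zeta\lambda+\zeta^2|^2=\varepsilon^{-2}\big(\beta\lambda^2-m(1+\beta)\lambda+m^2+\varepsilon^4\big)$$

is bounded away from zero on $\mathbb R$. By (S3),

$$\int\mathsf p^{-1}d\mu_{sc}=1,\qquad\int\log\mathsf p\,d\mu_{sc}=k_0:=m^2/2-\beta-2\log\varepsilon .$$

Put $\delta=q^2$. Let $\mathcal T$ be the event that

$$\frac{\langle W,X\rangle}{\sqrt M},\quad\frac{|U^TWV|^2}M,\quad\frac{|P_TW|^2}M,\quad\frac{\operatorname{tr}\log\mathsf p(\mathbf W)}{2n},\quad\frac{\operatorname{tr}\mathsf p(\mathbf W)^{-1}}{2n}$$

are within $\delta$ of $m,\ m^2,\ 2\varepsilon^2,\ k_0,\ 1$, respectively. Gaussian concentration in (4.10) gives the stated bound on $\mathbb P(\mathcal T^c)$.

*Change of measure.* Realize $U,V$ as the polar factors of the blocks of $F=\binom{\tilde U}{\tilde V}$, which has independent $\mathscr N(0,1/n)$ entries. Let $\mathcal F$ be the event that both blocks are within $\delta$ of their polar factors in operator norm. By (S4), inserting $1_{\mathcal F}$ into the expectation costs at most a factor two.

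On $\mathcal T$, the density of $W$ given $X$, relative to a standard Gaussian, has logarithm

$$-(D+1)\log\varepsilon-\frac{|PW-m\sqrt MX|^2}{2\varepsilon^2}+\frac{|PW|^2}2=(k_0+O(\delta))M .$$

On $\mathcal T\cap\mathcal F$, the quantities $\operatorname{tr}F^T\mathbf W^iF/(2r)$ for $i=0,1,2$ equal $1,\ m,\ m^2+\varepsilon^2$, up to $O(\delta)$. Consequently $\operatorname{tr}F^T(\mathsf p(\mathbf W)-I)F=O(\delta r)$.

Consider instead the law under which the columns of $F$ are independent $\mathscr N(0,\Sigma)$, where $\Sigma=\mathsf p(\mathbf W)^{-1}/n$. Its density relative to the original law of $F$ also has logarithm $(k_0+O(\delta))M$ on $\mathcal T\cap\mathcal F$. At a cost of $\exp(C\delta M)$, we may therefore take $W$ standard Gaussian and draw $F$ from this new law. We have $\|\Sigma\|\le C/n$, and we retain the restriction $\operatorname{tr}\Sigma\le2+2\delta$.

*The additional observation.* Let $\tilde X=\tilde U\tilde V^T/\sqrt r$. Obtain $\Xi'$ by clipping the singular values of $\Xi$ at $4\sqrt n$, and put $\Delta=b|\Xi-\Xi'|_*/\sqrt r$. On $\mathcal F$,

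$$b\langle\Xi,X\rangle\le b\langle\Xi',\tilde X\rangle+C\delta M+\Delta .$$

Condition on $W$, $\Xi$ and $\mathcal Q$, and tilt the law of $F$ by $\exp(b\langle\Xi',\tilde X\rangle)$. This changes the precision matrix of each column by at most $C\sqrt q\,n$ in norm. The columns remain independent centred Gaussians, with covariance at most $(1+C\sqrt q)\Sigma$.

Under the tilted law, $\|F\|\le C$ w.h.p. For each unit matrix $H$, the variable $\langle H,\tilde X\rangle$ has mean $O(\sqrt{r/n})$ and variance $O(n^{-2})$. It is $C/\sqrt r$-Lipschitz on $\{\|F\|\le C\}$. Concentration and a $\frac12$-net of the unit sphere of $\mathcal Q$ show that $\mathcal F\cap\{|P_{\mathcal Q}X|^2>q\}$ has tilted probability at most $5^k\exp(-2c_1qM)$.

It remains to bound the normalizing constant of the tilt. If $\Sigma'$ is the tilted covariance, then

$$\mathbb E|\tilde X|^2\le(\operatorname{tr}\Sigma'/2)^2+O(r/n)\le1+C\sqrt q .$$

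By Markov's inequality, $\mathcal F'=\{\|F\|\le C,\ |\tilde X|^2\le1+2C\sqrt q\}$ has tilted probability at least $c\sqrt q$. So the normalizing constant is at most $Cq^{-1/2}\,\mathbb E_F[1_{\mathcal F'}\exp(b\langle\Xi,\tilde X\rangle+C\Delta)]$. The expectation in the lemma is thus at most

$$Cq^{-1/2}\,5^k\exp(C\delta M-2c_1qM)\;\mathbb E\big[1_{\mathcal F'}\exp(b\langle\Xi,\tilde X\rangle-b^2/2+C\Delta)\big].$$

Shift $\Xi$ by $b\tilde X$. On $\mathcal F'$, this produces a factor at most $\exp(Cq^{3/2}M)$, and $\|b\tilde X\|\le\sqrt n$. What remains is at most

$$\mathbb E\exp\Big(C\sqrt{qn}\sum_i\big(\sigma_i(\Xi)-3\sqrt n\big)_+\Big)=1+o(1),$$

by Lemma 4.2 and concentration. Taking $q$ small proves the lemma. □

**LEMMA 4.8** For every sufficiently small $q>0$, there is $c>0$ such that, in the model (4.10), every $cp$-product algorithm satisfies

$$\mathbb P\big(\langle\hat X,X\rangle^2>q|\hat X|^2\big)\le\exp(-cM).$$

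*Proof.* Fix the algorithm's random choices. After adding queries if necessary, we may assume that it makes orthonormal queries $Q_1,z_1,Q_2,z_2,\dots$ to $B$. We may also assume that $\hat X$ lies in $\mathcal Q_k=\operatorname{span}(Q_1,\dots,Q_k)$, where $k\le cp+1$.

If the event occurs, there is $0\le j<k$ with

$$|P_{\mathcal Q_j}X|^2\le q<|P_{\mathcal Q_{j+1}}X|^2. \tag{4.11}$$

This event is determined by $X$, $W$ and the first $j$ rounds. We compute its probability by changing to a reference law, under which $B$ is standard Gaussian and independent of $(X,W)$.

In the notation of (S5), put

$$a_i=\langle Q_i,X\rangle,\qquad b_i=\langle\Xi_i^\perp,X\rangle,\qquad f(a)=\sum_{i\le j}a_ig_i^\perp,\qquad Z=[z_1\cdots z_j].$$

The likelihood ratio of $B$ given $X$ is $\varepsilon^{-p'}\exp(-\beta|BX|^2/(2\varepsilon^2))$. Given the transcript, $BX$ equals $f(a)+Zb$ plus a Gaussian vector with covariance $(1-|a|^2)(I-ZZ^T)$. So the likelihood ratio of the transcript is

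$$L=\varepsilon^{-j}(1-\beta|a|^2)^{-(p'-j)/2}\exp\Big(-\frac{\beta|Z^Tf(a)+b|^2}{2\varepsilon^2}-\frac{\beta|(I-ZZ^T)f(a)|^2}{2(1-\beta|a|^2)}\Big). \tag{4.12}$$

On (4.11), $|a|^2\le q$ and hence $L\le\varepsilon^{-j}\exp(qp)$.

*Discarding large values.* For a fixed unit vector $u$, the vector $f(u)$ is the conditional mean of $\sum u_ig_i$ given the transcript. Jensen's inequality gives $\mathbb E\exp(|f(u)|^2/4)\le2^{p/2}$. By a net argument, outside an event of reference probability $\exp(-p/2)$, we have $|f(u)|\le4\sqrt p\,|u|$ for all $u$. If in addition $|b|>6\sqrt{qp}$, then (4.12) gives $L\le\varepsilon^{-j}\exp(-qp)$. For small $c$, both cases contribute an exponentially small amount, as does $\mathcal T^c$.

*The remaining case.* For any vector $w$,

$$\beta\varepsilon^{-2}|w+b|^2+|b|^2\ge\beta|w|^2 .$$

With $w=Z^Tf(a)$, this yields

$$L\le\varepsilon^{-j}(1-\beta|a|^2)^{-p'/2}\exp\big(-\beta|f(a)|^2/2+|b|^2/2\big).$$

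Cover the balls $|a|\le\sqrt q$ and $|b|\le6\sqrt{qp}$ by nets of precision $q\sqrt q$ and $q\sqrt{qp}$. There are at most $(C/q)^{2j}$ pairs $(\hat a,\hat b)$. In the cell of such a pair,

$$L\le\varepsilon^{-j}\exp(Cq^2p)\,(1-\beta|\hat a|^2)^{-p'/2}\exp\Big(-\frac\beta2|f(\hat a)|^2+\Big\langle\sum_i\hat b_i\Xi_i^\perp,X\Big\rangle-\frac{|\hat b|^2}2\Big).$$

Given the transcript, the components removed in (S5) are independent and centred. By Jensen's inequality, we may replace $g_i^\perp$ and $\Xi_i^\perp$ by $g_i$ and $\Xi_i$, at the cost of a factor $\exp(j)$.

The pair $(\hat a,\hat b)$ is deterministic. So $\sum\hat b_i\Xi_i=|\hat b|\,\Xi$, where $\Xi$ is standard Gaussian and independent of $X$, $W$ and all the $g_i$. Condition on the $g_i$ and apply Lemma 4.7 with $\mathcal Q=\mathcal Q_{j+1}$. Then use

$$\mathbb E\exp\Big(-\frac\beta2\Big|\sum_i\hat a_ig_i\Big|^2\Big)=(1+\beta|\hat a|^2)^{-p'/2}.$$

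This cancels the factor $(1-\beta|\hat a|^2)^{-p'/2}$, up to $\exp(q^2p)$. Summing over cells and over $j$ gives at most

$$(C/q)^{3k}\exp(Cq^2p-c_1qM).$$

This is exponentially small when first $q$ and then $c$ are chosen small enough. □

*Proof of Theorem 2.4.* First let $2<\alpha<\alpha_*$. Use the instance (4.9), with $\varepsilon\le\eta/2$ and a small $q\le\eta$.

Let $E_n$ be the set of pairs $(G_0,X)$ for which the event in Lemma 4.8 has conditional probability greater than $\exp(-cM/2)$, over $G_1$ and the algorithm's random choices. By Lemma 4.8 and Markov's inequality, $\mathbb P_\vartheta(E_n)\le\exp(-cM/2)$, uniformly for $\vartheta$ near $\theta$. Lemma 4.6 shows that the actual pair avoids $E_n$ w.h.p.

Hence $\langle\hat X,X\rangle^2\le q|\hat X|^2$ w.h.p., and so $|\hat X-X|\ge\sqrt{1-q}\ge1-\eta$.

If $\alpha\le2$, construct the instance with $3M$ rows and keep the first $p$ of them. An algorithm for the smaller problem can be simulated on the larger one with the same number of products. □

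### 4.4 *Proofs of Theorem 2.5 and Corollary 2.6*

*Proof of Theorem 2.5.* Since $\theta>2$, Lemma 4.3 and (S1) give constants $\varepsilon\in(0,1]$, $c_0>0$ and $K\ge1$ such that, w.h.p.,

$$|\mathscr A(H)|\ge c_0|H|\quad\text{if }\sum_{i>r}\sigma_i(H)\le(1+\varepsilon)\sqrt r\,|H|, \tag{4.13}$$

and $|\mathscr A(H)|^2\le K|H|^2$ if $\operatorname{rank}H\le2r$. Take

$$\gamma=\frac1{4K},\qquad\kappa=\frac8\varepsilon,\qquad N=\Big\lceil\frac{512K}{\varepsilon c_0^2}\Big\rceil .$$

Suppose $|X_l-X|\le\omega:=\omega_l$ and $N|e|\le\omega$. We show that $|X_{l+1}-X|\le\omega/2$.

Put $d_j=\mathscr A(X-S_j)$ and $D_j=\sum_{i\le j}d_i$. The matrix $S_j$ minimizes $\lambda|Z|_*+\frac12|Z-X_l|^2-\gamma\langle P_{j-1},Z\rangle$ over matrices of rank at most $r$. Comparing it with $X$ gives

$$\lambda|S_j|_*+\tfrac12|S_j-X_l|^2+\gamma\langle D_{j-1}+(j-1)e,\,d_j\rangle\le\lambda|X|_*+\tfrac12\omega^2 .$$

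The inner product is at least $\frac12(|D_j|^2-|D_{j-1}|^2)-|d_j|^2-\frac12\omega^2$. Also $\gamma|d_j|^2\le\frac12|S_j-X_l|^2+\frac12\omega^2$. Therefore

$$\lambda|S_j|_*+\tfrac\gamma2\big(|D_j|^2-|D_{j-1}|^2\big)\le\lambda|X|_*+2\omega^2 .$$

Average over $j$ and put $H=N^{-1}\sum_jS_j-X$. Mirsky's inequality gives $|X+H|_*-|X|_*\ge\sum_{i>r}\sigma_i(H)-\sqrt r|H|$. Hence

$$\frac{\gamma N}2|\mathscr A(H)|^2+\lambda\Big(\sum_{i>r}\sigma_i(H)-\sqrt r|H|\Big)\le2\omega^2 .$$

If $H$ lies outside the cone in (4.13), then $8\omega|H|\le2\omega^2$. If it lies inside, then $(64/\varepsilon)|H|^2\le2\omega^2+(8/\varepsilon)\omega|H|$. In both cases $|H|\le\omega/4$. Best rank $r$ approximation at most doubles the error, which completes the induction. □

*Proof of Corollary 2.6.* If $\alpha>\alpha_*$, then (4.13) shows that every nonzero $H\in\ker\mathscr A$ has $\sum_{i>r}\sigma_i(H)>\sqrt r|H|$. Mirsky's inequality then gives $|X+H|_*>|X|_*$.

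Let $2<\alpha<\alpha_*$ and fix $\delta>0$. Concentration of linear spectral statistics gives

$$\mathbb P\big(\sigma_r(\Xi)<(2-\delta)\sqrt n\big)\le\exp(-c_\delta n^2).$$

By (S1), the function $z\mapsto\max_{X\in\mathcal K}\langle G^*z,X\rangle$ is w.h.p. $C\sqrt M$-Lipschitz. A net of the unit sphere of $\mathbb R^p$, of size $\exp(C_\delta p)$, therefore shows that w.h.p. $\|G^*z\|\ge(2-2\delta)\sqrt n\,|z|$ for all $z$. By duality and Sec. 4.2, for small $\delta$,

$$\min\{|Z|_*:GZ=GX_G\}\le\frac{|GX_G|}{(2-2\delta)\sqrt n}<\sqrt r=|X_G|_* .$$

So $X_G$ is not recovered. Failure for $\alpha\le2$ follows by deleting rows. □

## 5. Conclusion and future directions

For square matrices of rank $o(n)$ under Gaussian sensing, a single quantity decides whether fast stable uniform recovery is possible: the lower RIC. The condition is $p(1-L_r)>4nr$ with a fixed relative margin, which is equivalent to $\alpha>\alpha_*$. The success of hard thresholding far beyond this point therefore depends on the matrix being chosen independently of the operator, or on some similar restriction.

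Several questions remain. Theorem 2.4 bounds the number of products, and does not exclude polynomial time algorithms that read the whole operator. It uses noise of a small fixed size, so it leaves open the case of exactly noiseless data. We have not determined the threshold when $r/n$ tends to a positive constant, nor for entry sensing under an incoherence assumption. Finally, Theorem 2.5 concerns Alg. 1, and we do not know whether a variant of CGIHT also reaches $\alpha_*$.
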